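# When Is the Jackknife a Bound? On the Sign of the Bias in Jackknife Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackknife variational inference (JVI), due to Nowozin (2018), cancels the leading bias terms of the importance-weighted autoencoder (IWAE) bound. The accepted price is that it no longer bounds the evidence. We ask when this price is actually paid. For Gaussian encoders we show that first-order JVI is a *lower bound* whenever the log-weight is convex, which for a smooth decoder can be enforced by capping the encoder variance. Convexity does not suffice at any higher order. For log-normal weights we prove that JVI is a lower bound *at every order*, for every sample size and every variance, and that each order is strictly tighter than the last. The proof rests on a new analytic property of the log-normal distribution. Finally, we show that without a restriction on the encoder the JVI objective of a standard variational autoencoder is *unbounded above*, at every positive order and for every value of the decoder parameters.

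## 1 Introduction

A *variational autoencoder* (VAE) pairs a latent variable model $p(x,z)$ with an encoder $q(z|x)$. Fix an observation $x$ and consider the importance weight

$$w=\frac{p(x,z)}{q(z|x)},\qquad z\sim q(z|x).$$

We assume that $w>0$, $\mathbb E[w]=p(x)<\infty$ and $\mathbb E|\log w|<\infty$. From $K$ independent weights, Burda et al. (2015) form the IWAE bound

$$\mathcal L_K=\mathbb E\Big[\log\frac1K\sum_{i=1}^Kw_i\Big]\le\log p(x).\tag{1}$$

The inequality matters in two ways. In evaluation, it prevents a model from scoring better on average than it deserves. In training, it prevents the encoder from raising the objective above the evidence.

JVI reduces the size of the bias in (1), but its theory gives no guarantee on the sign. On which side of the evidence does JVI fall? An expansion in $1/K$ cannot settle this, because $K$ is small in practice and the moments in the expansion are often huge or infinite. We work with an exact formula instead. Our main results are Propositions 3 and 4, which establish the lower bound, and Proposition 6, which shows how badly it can fail.

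## 2 Nowozin's Jackknife Variational Inference (JVI) Objective

For $0\le m<K$, the JVI estimator of order $m$ combines IWAE estimates computed on subsets of the $K$ weights. Its expectation is

$$\mathcal L_K^{J,m}=\sum_{j=0}^mc(K,m,j)\,\mathcal L_{K-j},\qquad c(K,m,j)=(-1)^j\frac{(K-j)^m}{(m-j)!\,j!},\tag{2}$$

with coefficients due to Sharot (1976). Thus $\mathcal L_K^{J,0}=\mathcal L_K$ and $\mathcal L_K^{J,1}=K\mathcal L_K-(K-1)\mathcal L_{K-1}$. We define the *gap*

$$\Delta_K^m:=\log p(x)-\mathcal L_K^{J,m}.$$

Under suitable moment conditions, $\Delta_K^m=O(K^{-(m+1)})$ (Nowozin, 2018). As for IWAE, being a lower bound refers to the expectation, and means $\Delta_K^m\ge0$.

## 3 Analysis of the JVI Gap

The Laplace exponent $\psi(s)=-\log\mathbb E[e^{-sw}]$ is a smooth, increasing, concave bijection of $(0,\infty)$. Define

$$\chi=\psi^{-1},\qquad y=\log\chi,\qquad \rho(t)=y'(t)-\frac1t.\tag{3}$$

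Since $\chi$ is convex and vanishes at zero, $\rho\ge0$. This one function determines all the gaps.

**Proposition 1** (Gap of $\mathcal L_K$). *For every $K\ge1$,*

$$\Delta_K^0=\int_0^\infty e^{-Kt}\rho(t)\,dt.\tag{4}$$

*If $w$ is not constant and has finite negative moments of all orders, then $\rho\not\equiv0$ and $\inf\rho=0$.*

*Proof.* See Appendix A. □

**Proposition 2** (Gap of $\mathcal L_K^{J,m}$).

*(a) If $\rho$ is monotone and $K\ge2$, then*

$$\Delta_K^1=-\int_0^\infty e^{-Kt}(e^t-1)\,\rho'(t)\,dt.\tag{5}$$

*(b) If $\rho(t)=\int e^{-tu}\nu(du)$ for a nonzero positive measure $\nu$ on $(0,\infty)$, then for all $m<K$,*

$$\Delta_K^m=\int\frac{u^m}{\prod_{j=0}^m(K-j+u)}\,\nu(du).\tag{6}$$

*In this case $\Delta_K^m$ is positive and strictly decreasing in both $K$ and $m$. Moreover $\Delta_K^m\le\Delta_N^0$ for $N=\sum_{j=0}^m(K-j)$.*

*Proof.* See Appendix A. □

Both signs occur. For the $\mathrm{Gamma}(a,1)$ weights in the synthetic examples of Nowozin (2018), $\chi(t)=e^{t/a}-1$. The function $\chi(t)/t=a^{-1}\int_0^1e^{rt/a}dr$ is strictly log-convex, so $\rho$ increases. First-order JVI then *overestimates* the evidence for every $K$.

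For inverse Gaussian weights with mean one and shape $\lambda$, we have $\chi(t)=t+t^2/(2\lambda)$ and $\rho(t)=1/(t+2\lambda)$. Here every order gives a lower bound.

For the weights produced by Gaussian encoders, $\chi$ generally has no closed form. We need ways to determine the shape of $\rho$ without computing it.

## 4 A Brief Review of Two Tools

The first tool is the stochastic control formula of Boué & Dupuis (1998) and Borell (2000). We use the version in Hariya & Watanabe (2021, Proposition 3.1). Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let $F\ge0$ be measurable with $\mathbb E F(B_1)<\infty$. Then

$$-\log\mathbb E\,e^{-F(B_1)}=\inf_v\mathbb E\Big[F\Big(B_1+\int_0^1v_r\,dr\Big)+\frac12\int_0^1|v_r|^2dr\Big],\tag{7}$$

where $v$ ranges over progressively measurable processes with $\mathbb E\int_0^1|v_r|^2dr<\infty$.

The second tool is the theory of three classes of functions on $(0,\infty)$. A smooth $f$ is *completely monotone* if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. It is a *Bernstein function* if $f\ge0$ and $f'$ is completely monotone. It is a *Stieltjes function* if

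$$f(t)=b+\int_{[0,\infty)}\frac{\tau(dr)}{t+r}\tag{8}$$

for some $b\ge0$ and a positive measure $\tau$. Write $\mathbb H$ for the open upper half-plane. We use the following facts (Schilling et al., 2012, Chapters 1–3 and 7).

- **(F1)** The completely monotone functions are the Laplace transforms of positive measures on $[0,\infty)$. They are closed under products. If $f$ is completely monotone and $g>0$ is Bernstein, then $f\circ g$ is completely monotone.
- **(F2)** Stieltjes functions are completely monotone and are closed under finite pointwise limits. The reciprocal of a nonzero Stieltjes function is Bernstein.
- **(F3)** A positive function is Stieltjes if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonpositive imaginary part on $\mathbb H$.

## 5 JVI as a Lower Bound

### 5.1 First Order: Convex Log-Weights

**Proposition 3** ($\mathcal L_K^{J,1}$ is a bound). *Let $\log w=\varphi(\xi)$, where $\xi\sim\mathcal N(0,I_d)$ and $\varphi:\mathbb R^d\to\mathbb R$ is convex and not constant. Then for every $K\ge2$,*

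$$\mathcal L_K<\mathcal L_K^{J,1}<\mathcal L_{K+1}^{J,1}<\log p(x).\tag{9}$$

*Proof.* See Appendix A. □

The weights may have infinite variance, and the dimension is arbitrary. The hypothesis can be checked without knowing the evidence.

**Corollary 1** (A variance cap restores the bound). *Let $q(z|x)=\mathcal N(a,\Sigma)$. Suppose that $\log p(x,z)$ is twice differentiable in $z$, with*

$$-\nabla_z^2\log p(x,z)\preceq\Sigma^{-1}\quad\text{for all }z.\tag{10}$$

*Then $\mathcal L_K^{J,1}\le\log p(x)$ for every mean $a$ and every $K\ge2$. Equality holds if and only if $q$ is the posterior.*

*Proof.* The Hessian of $\log w$ is $\nabla_z^2\log p(x,z)+\Sigma^{-1}\succeq0$, and $z$ is an affine function of a standard normal vector. Apply Proposition 3. □

For example, if $\nabla_z\log p(x,z)$ is $\beta$-Lipschitz, then $\Sigma\preceq\beta^{-1}I$ suffices, even for a multimodal posterior. If the posterior is Gaussian, (10) says that the encoder is no wider than the posterior in any direction.

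### 5.2 All Orders: Log-Normal Weights

The log-normal law is the standard model for weights that are products of many small factors (Bérard et al., 2014; Daudel et al., 2023). For this law, none of the alternating sums (2) crosses the evidence.

**Proposition 4** ($\mathcal L_K^{J,m}$ is a bound). *Let $\log w$ be normal with variance $\sigma^2>0$. Then $\rho$ is a Stieltjes function, and for every $K\ge1$,*

$$\mathcal L_K=\mathcal L_K^{J,0}<\mathcal L_K^{J,1}<\dots<\mathcal L_K^{J,K-1}<\log p(x).\tag{11}$$

*Each gap $\Delta_K^m$ is strictly decreasing in $K$ and strictly increasing in $\sigma$. Furthermore,*

$$\mathcal L_K^{J,m}\ge\mathcal L_N\qquad\text{for }N=(m+1)(K-m/2).\tag{12}$$

*Proof.* See Appendix B. □

Thus $K$ samples yield a valid bound at least as tight as IWAE with $K(K+1)/2$ samples. This compares expectations only, and the variance at high order may be large.

The proof starts from positive stable laws, for which $y'(t)$ is a multiple of $1/t$. Its main step shows that reweighting a law by $1/w$ preserves the Stieltjes property of $y'$. Every log-normal law is a limit of stable laws reweighted many times.

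### 5.3 Limits of the Guarantees

Near the exact posterior, a single cumulant decides the sign.

**Proposition 5** (Gap near the posterior). *Let $w\propto e^{\epsilon V}$, where $\mathbb E e^{c|V|}<\infty$ for some $c>0$, and write $\kappa_n$ for the $n$th cumulant. For fixed $m<K$, as $\epsilon\to0$,*

$$\Delta_K^m=\frac{\kappa_{m+2}(V)\,\epsilon^{m+2}}{(m+2)\,K(K-1)\cdots(K-m)}+O(|\epsilon|^{m+3}).\tag{13}$$

*Proof.* See Appendix C. □

**Corollary 2** (Sharpness).

*(a) For the posterior $\mathcal N(0,1)$, the encoder $\mathcal N(0,1+\epsilon)$ and any odd $m<K$, we have $\mathcal L_K^{J,m}>\log p(x)$ for all sufficiently small $\epsilon>0$. Hence (10) cannot be relaxed by any constant factor.*

*(b) For every $2\le m<K$ there is a convex $\varphi:\mathbb R\to\mathbb R$ for which $\log w=\varphi(\xi)$ gives $\mathcal L_K^{J,m}>\log p(x)$. Hence Proposition 3 extends to no higher order.*

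*Proof.* See Appendix C. □

## 6 Consequences

### 6.1 Evaluating with JVI

Nowozin (2018) observed on MNIST that the evidence estimates improve with the order $m$. Proposition 4 proves this pattern for log-normal weights, and shows that for them an increase is never caused by overshooting.

Exact normality is not needed. For fixed $K$ and $\sigma$, (11) holds whenever the law of $\log w$ is sufficiently close to the normal law in Wasserstein-1 distance. Indeed, each $\mathcal L_k$ is $k$-Lipschitz for that distance, $\mathbb E[w]$ is lower semicontinuous, and the inequalities in (11) are strict.

### 6.2 Training with JVI

Suppose the posterior and the encoder are Gaussian with the same covariance. Then $\log w$ is normal with $\sigma^2=2\,\mathrm{KL}(q\,\|\,p(\cdot|x))$. By Proposition 4, every JVI objective is a strictly decreasing function of this divergence. Its only local maximum over encoder means is therefore the posterior mean.

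The situation is very different when the variance is also optimized.

**Proposition 6** ($\mathcal L_K^{J,m}$ is unbounded). *Suppose that $\log p(x,z)$ is locally bounded in $z$ and equals $-\frac12z^\top Hz+o(|z|^2)$ as $|z|\to\infty$, with $H\succ0$. Let $q=\mathcal N(a,\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2))$, and let $\sigma_1\to\infty$ with everything else fixed. Then for all $1\le m<K$,*

$$\mathcal L_K^{J,m}=C_{K,m}H_{11}\sigma_1^2+o(\sigma_1^2),\tag{14}$$

*where $C_{K,m}>0$ depends only on $K$ and $m$.*

*Proof.* See Appendix C. □

The hypothesis holds with $H=I$ for a standard normal prior and any Bernoulli decoder with Lipschitz logits. For such a VAE the supremum of the JVI objective over encoders is $+\infty$, whatever the decoder. It suffices to increase one bias parameter in the encoder's log-variance output.

Nowozin (2018) found that training with JVI did slightly worse than training with IWAE. One explanation he proposed is that the decoder learns to exploit positive bias. Proposition 6 shows that the encoder alone can do so without limit. Whether gradient descent took this direction in those experiments is an empirical question that we do not settle. At first order, Corollary 1 gives a constraint that rules it out.

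## 7 Related Work

Later work on JVI has improved its gradient estimators (Tucker et al., 2019) and studied it through U-statistics (Burroni et al., 2023). Both Nowozin (2018) and Tucker et al. describe JVI as giving up the lower bound. We know of no earlier finite-sample guarantee on its sign for the classes considered here. Jiao & Han (2020) show that the jackknife can behave badly in the binomial model. Bamler et al. (2017) retain a bound by a different route, using perturbative expansions of odd order.

For log-normal weights, Daudel et al. (2023) study the IWAE gap asymptotically. The same quantity is the bias of the Jarzynski estimator with Gaussian work, for which approximations and scaling limits are known (Gore et al., 2003; Palassini & Ritort, 2011). These do not determine the sign of an alternating sum such as (2) at a given $K$ and $\sigma$.

Several of our ingredients come from elsewhere. Equation (4) is a change of variables in the classical Laplace representation of an expected logarithm (see Merhav & Sason, 2020). The proof of Proposition 3 adapts the argument of Chen (2023), who used (7) to show that $\lambda^{-1}\log\mathbb E e^{\lambda F(\xi)}$ is convex in $\lambda$ for convex $F$. We need convexity jointly with a second parameter, so that it passes to the inverse function $\chi$.

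The closest relative of Proposition 4 is the theorem of Thorin (1977), which says that $\psi'$ is a Stieltjes function for the log-normal law. That property is not enough here, since gamma laws share it and violate (11). Our result concerns the inverse of $\psi$. The invariance of the log-normal law under size-biasing, up to scale, is classical (Vardi et al., 1981) and suggested Lemma 1. Step 3 of its proof is in the spirit of the integration lemma of Libera (1965).

## 8 Conclusion

The jackknife keeps the variational bound in two natural cases: at first order for convex log-weights, and at every order for log-normal weights. With an unrestricted Gaussian encoder, the objective can instead be driven to infinity.

Our conditions are sufficient and do not classify all weight distributions. The global cap (10) may also be restrictive for deep decoders. One case we leave open is whether all orders remain bounds when the posterior is Gaussian and the encoder is strictly narrower.

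## Appendix A: Proofs for the Gap Formulas and the First Order

Throughout the appendices, $T$ is a standard exponential variable independent of the weights.

### Gap of $\mathcal L_K$

*Proof.* (Of Proposition 1) Put $h(t)=\log(p(x)\chi(t)/t)$. Then $h'=\rho$, and $h(0+)=0$ because $\psi'(0+)=p(x)$. We have

$$\Pr\Big(T\Big/\sum_{i=1}^Kw_i>s\Big)=e^{-K\psi(s)}=\Pr\big(\chi(T/K)>s\big).$$

Taking expected logarithms of these two variables gives $\mathbb E\log(T/K)-\mathcal L_K=\mathbb E\log\chi(T/K)$. Hence $\Delta_K^0=\mathbb E\,h(T/K)$, and (4) follows by Tonelli's theorem.

If $w$ is not constant, then $\Delta_1^0>0$ by Jensen's inequality, so $\rho\not\equiv0$. If all negative moments are finite, then $\mathbb E e^{-sw}=O(s^{-r})$ for every $r$. Thus $\psi(s)/\log s\to\infty$ and $y(t)=o(t)$. Since $y'\ge\rho$, this forces $\inf\rho=0$. □

### Gap of $\mathcal L_K^{J,m}$

*Proof.* (Of Proposition 2) (a) By (4), $k\Delta_k^0=\mathbb E\rho(T/k)$. Therefore

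$$\Delta_K^1=\mathbb E\big[\rho(T/K)-\rho(T/(K-1))\big]=-\int_0^\infty\rho'(t)\Pr\big((K-1)t<T<Kt\big)\,dt,$$

which is (5).

(b) Comparing residues at $u=-(K-j)$ gives the partial fraction identity

$$\sum_{j=0}^m\frac{c(K,m,j)}{K-j+u}=\frac{u^m}{\prod_{j=0}^m(K-j+u)}.\tag{15}$$

Multiplying by $u$ and letting $u\to\infty$ shows that the coefficients sum to one. Hence $\Delta_K^m=\sum_jc(K,m,j)\Delta_{K-j}^0$. By (4), $\Delta_k^0=\int\nu(du)/(k+u)$, and (6) follows.

The integrand in (6) equals $u^{-1}\prod_{j=0}^m(1+(K-j)/u)^{-1}$. It is positive and strictly decreasing in $K$ and $m$. It is also at most $u^{-1}(1+N/u)^{-1}=1/(N+u)$. □

### Convex Log-Weights

*Proof.* (Of Proposition 3) For $t>0$ and $\eta\in\mathbb R$, apply (7) to the integrable function $F=te^{\eta+\varphi}$ and divide by $t$:

$$\frac{\psi(te^\eta)}t=\inf_v\mathbb E\Big[\exp\Big(\eta+\varphi\Big(B_1+\int_0^1v_r\,dr\Big)\Big)+\int_0^1\frac{|v_r|^2}{2t}\,dr\Big].$$

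The first term is jointly convex in $(\eta,v)$, and the second is jointly convex in $(t,v)$. Taking the infimum over $v$ preserves convexity, so the left side is jointly convex in $(t,\eta)$. Its sublevel set

$$\{(t,\eta):\psi(te^\eta)\le t\}=\{(t,\eta):\eta\le y(t)-\log t\}$$

is therefore convex. This means that $y(t)-\log t$ is concave, so $\rho$ is nonincreasing.

Since $\varphi$ lies above an affine function, $w$ has finite negative moments of all orders. By Proposition 1, $\rho$ is not constant. Equation (5) now shows that $\Delta_K^1$ is positive and strictly decreasing in $K$. Finally, $\mathcal L_K^{J,1}-\mathcal L_K=(K-1)(\Delta_{K-1}^0-\Delta_K^0)>0$ by (4). □

## Appendix B: Analysis of Log-Normal Weights

The definitions (3) and the inequality $ty'(t)\ge1$ hold for every law on $(0,\infty)$, even with infinite mean. Let $\mathcal S$ be the class of laws for which

1. $y'$ is a Stieltjes function, and
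2. $\psi(s)\ge cs^\alpha$ for some $c,\alpha>0$ and all large $s$.

This class is invariant under rescaling $w$. Its members satisfy $\mathbb E[1/w]=\int_0^\infty e^{-\psi(s)}ds<\infty$.

### Reweighting by $1/w$

**Lemma 1.** *If $P\in\mathcal S$, then the law $\tilde P(dw)\propto w^{-1}P(dw)$ belongs to $\mathcal S$.*

*Proof.* Rescale so that $\mathbb E_P[1/w]=1$, and mark the functions belonging to $\tilde P$ with a tilde. Then

$$e^{-\tilde\psi(s)}=\int_s^\infty e^{-\psi(r)}dr,\tag{16}$$

so $\tilde P$ satisfies condition 2. We verify condition 1 using (F3).

**Step 1: continuation to complex arguments.** Represent $y'$ as in (8). Condition 2 gives $y(t)\le\alpha^{-1}\log t+O(1)$ at infinity, so the nondecreasing function $ty'(t)$ is bounded. Hence $b=0$ and $\tau$ has finite mass $A$. Also $\tau(\{0\})=\lim_{t\downarrow0}ty'(t)\ge1$. The formulas

$$y(\zeta)=y(1)+\int\log\frac{\zeta+r}{1+r}\,\tau(dr),\qquad\chi=e^y$$

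extend $y$ and $\chi$ to $\mathbb C\setminus(-\infty,0]$. For $\zeta\in\mathbb H$,

$$\arg\zeta\le\operatorname{Im}y(\zeta)\le A\pi,\qquad-\operatorname{Im}y'(\zeta)\ge\frac{\operatorname{Im}\zeta}{|\zeta|^2}>0.\tag{17}$$

The point $(\zeta+r)/(1+r)$ lies on the segment from $\zeta$ to $1$. Consequently, for $\zeta\in\mathbb H$,

$$\Big(\frac{\operatorname{Im}\zeta}{|\zeta-1|}\Big)^A\le\frac{|\chi(\zeta)|}{\chi(1)}\le\max(1,|\zeta|)^A.\tag{18}$$

The upper bound holds on the whole slit plane, and $|\chi(\zeta)|\le\chi(1)|\zeta|$ when $|\zeta|\le1$. Define the holomorphic functions

$$\ell(\zeta)=\zeta-y(\zeta),\qquad S(\zeta)=\int_0^\infty e^{-\ell(\zeta+r)}dr-e^{-\ell(\zeta)},\qquad Q=e^\ell S.$$

Then $S'=-y'e^{-\ell}$. Substituting $r=\chi(u)$ in (16) and integrating by parts gives

$$S(t)=e^{-\tilde\psi(\chi(t))}\qquad(t>0).\tag{19}$$

By dominated convergence and (19), $S(\zeta)\to1$ as $\zeta\to0$ in $\mathbb H$. By (18), $S(\zeta)\to0$ as $\operatorname{Re}\zeta\to+\infty$ with $\operatorname{Im}\zeta$ bounded.

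**Step 2: ways to reach the boundary.** Let

$$U=\{\zeta\in\mathbb H:\operatorname{Im}\ell(\zeta)>-\pi\}.$$

Suppose that $\zeta_n\in U$ has no limit point in $U$, and that $\operatorname{Im}\ell(\zeta_n)$ stays in a compact subset of $(-\pi,\infty)$. Then $\zeta_n$ has no limit point in $\mathbb H$. By (17), $\operatorname{Im}\zeta_n$ is bounded and

$$\operatorname{Im}\ell(\zeta_n)\le\operatorname{Im}\zeta_n-\arg\zeta_n.$$

So no subsequence can have both $\operatorname{Im}\zeta_n\to0$ and $\arg\zeta_n\to\pi$. After passing to a subsequence, one of four cases holds:

- **(i)** $\zeta_n$ tends to a point of $(0,\infty)$.
- **(ii)** $\zeta_n\to0$. Then $S(\zeta_n)\to1$ and $\limsup\operatorname{Im}\ell(\zeta_n)\le0$.
- **(iii)** $\operatorname{Re}\zeta_n\to+\infty$. Then $S(\zeta_n)\to0$.
- **(iv)** $\operatorname{Re}\zeta_n\to-\infty$ and $\operatorname{Im}\zeta_n\ge\delta$ for some $\delta>0$. Then (18) gives $\operatorname{Re}\ell(\zeta_n)=\operatorname{Re}\zeta_n+O(\log|\zeta_n|)$.

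**Step 3: $\operatorname{Im}Q<0$ on $U$.** By (17), $\operatorname{Im}\ell'>0$ on $\mathbb H$. Fix $\zeta\in U$, and let $\gamma:[0,r^*)\to\mathbb H$ be the maximal solution of

$$\gamma'=1/\ell'(\gamma),\qquad\gamma(0)=\zeta.$$

Then $\ell(\gamma(r))=\ell(\zeta)+r$, so $\gamma$ stays in $U$. Since $y'(\gamma)\gamma'=\gamma'-1$,

$$\frac d{dr}\Big[e^{\ell(\zeta)}S(\gamma(r))\Big]=e^{-r}\big(1-\gamma'(r)\big).$$

Thus $I(r):=\operatorname{Im}[e^{\ell(\zeta)}S(\gamma(r))]$ satisfies $I(0)=\operatorname{Im}Q(\zeta)$ and $I'(r)=e^{-r}\operatorname{Im}\ell'(\gamma)/|\ell'(\gamma)|^2>0$.

The curve $\gamma$ leaves every compact subset of $\mathbb H$. This follows from maximality if $r^*<\infty$, and from $\operatorname{Re}\ell(\gamma(r))\to\infty$ otherwise. Apply Step 2 along a sequence $r_n\uparrow r^*$.

Case (iv) is impossible, because $\operatorname{Re}\ell$ increases along $\gamma$. In case (i), both $\ell(\zeta)$ and the limit of $S$ are real, so $I(r_n)\to0$. In case (ii), $\operatorname{Im}\ell(\zeta)\in(-\pi,0]$, so $I(r_n)\to\operatorname{Im}e^{\ell(\zeta)}\le0$. In case (iii), $I(r_n)\to0$. The limit is always nonpositive, and therefore

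$$-\operatorname{Im}Q(\zeta)\ge\int_0^{r^*}e^{-r}\,\frac{\operatorname{Im}\ell'(\gamma(r))}{|\ell'(\gamma(r))|^2}\,dr>0.\tag{20}$$

We also need a consequence of (20) for any sequence of type (iv). As $\tau$ is finite, dominated convergence gives $y'\to0$ uniformly on the discs $|\zeta-\zeta_n|\le\delta/2$. For large $n$ we thus have $1/2\le|\ell'|\le2$ there, and the curve started at $\zeta_n$ stays in its disc for time at least $\delta/4$. By (17) and (20), $|Q(\zeta_n)|\ge c'|\zeta_n|^{-2}$ for some $c'>0$. Hence

$$|S(\zeta_n)|=e^{-\operatorname{Re}\ell(\zeta_n)}|Q(\zeta_n)|\to\infty\qquad\text{in case (iv)}.\tag{21}$$

**Step 4: inversion.** Using the principal logarithm, define $X=\ell-\log Q$ on $U$. Then

$$e^{-X}=S,\qquad X'=y'/Q\ne0,\qquad\operatorname{Im}\ell<\operatorname{Im}X<\operatorname{Im}\ell+\pi.\tag{22}$$

Because $Q(t)>0$ for $t>0$, the same formula defines $X$ near the positive axis. There $X(t)=\tilde\psi(\chi(t))$ is a bijection of $(0,\infty)$ with positive derivative.

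Let $U_+=\{\zeta\in U:\operatorname{Im}X(\zeta)>0\}$. We claim that $X:U_+\to\mathbb H$ is proper. Otherwise there is a sequence $\zeta_n\in U_+$ with $X(\zeta_n)\to\omega\in\mathbb H$ and with no limit point in $U_+$, hence none in $U$. By (22), Step 2 applies, and each case is contradictory:

- In case (i), $\omega$ would be real.
- In case (ii), we would have $e^{-\omega}=1$ and $0<\operatorname{Im}\omega\le\pi$.
- In cases (iii) and (iv), $|S(\zeta_n)|$ tends to $0$ or, by (21), to $\infty$. But $S(\zeta_n)\to e^{-\omega}$.

A proper local biholomorphism is a covering map, and $\mathbb H$ is simply connected. So $X$ maps each component of $U_+$ biholomorphically onto $\mathbb H$.

Since $X'(t)>0$, a small upper half-disc around each $t>0$ lies in $U_+$. As $(0,\infty)$ is connected, these half-discs lie in a single component. The inverse $X^{-1}$ on that component continues the real inverse of $X$.

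Finally, $\tilde y(X(t))=y(t)$, so (22) gives $\tilde y'(X(t))=Q(t)$. Thus $Q\circ X^{-1}$ continues $\tilde y'$ to $\mathbb H$, where its imaginary part is negative by (20). Reflection extends it to the slit plane, and (F3) shows that $\tilde y'$ is Stieltjes. □

### Passage to the Log-Normal Law

*Proof.* (Of Proposition 4) Neither $\rho$ nor the gaps change when $w$ is rescaled, so take $\mathbb E[w]=1$.

**The Stieltjes property.** For $0<\alpha<1$, the positive stable law with $\psi(s)=s^\alpha$ has $y'(t)=1/(\alpha t)$, so it belongs to $\mathcal S$. Its moment of order $-r$, for $r>0$, is

$$\frac1{\Gamma(r)}\int_0^\infty s^{r-1}e^{-s^\alpha}ds=\frac{\Gamma(r/\alpha)}{\alpha\,\Gamma(r)}.$$

For a large integer $n$, take $\alpha=1/(n\sigma^2)$, reweight this law by $w^{-n}$, and rescale it to have mean one. By Lemma 1, the resulting law $P_n$ belongs to $\mathcal S$.

The function $\Lambda_n(\lambda)=\log\mathbb E_{P_n}[w^\lambda]$ vanishes at $0$ and $1$. For $\lambda<n$,

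$$\Lambda_n''(\lambda)=\alpha^{-2}(\log\Gamma)''\Big(\frac{n-\lambda}\alpha\Big)-(\log\Gamma)''(n-\lambda).$$

Since $(\log\Gamma)''(r)=1/r+O(r^{-2})$, this tends to $\sigma^2$ locally uniformly. Hence $\Lambda_n(\lambda)\to\sigma^2\lambda(\lambda-1)/2$, and $P_n$ converges weakly to the law of $w$.

The concave functions $\psi_n$ therefore converge locally uniformly to $\psi$, together with their derivatives. It follows that $\chi_n\to\chi$ and

$$y_n'=\frac1{\chi_n\cdot(\psi_n'\circ\chi_n)}\longrightarrow y'$$

pointwise. By (F2), $y'$ is Stieltjes. Its representing measure has mass at least one at zero, because $ty'(t)\ge1$. So $\rho=y'-1/t$ is Stieltjes too.

By Proposition 1, $\rho$ is nonzero and vanishes at infinity. By (F1) and (F2), it is the Laplace transform of a nonzero positive measure on $(0,\infty)$. Proposition 2(b) now gives (11), (12) and monotonicity in $K$.

**Monotonicity in $\sigma$.** Put $v=\sigma^2$. The mean-one log-normal laws are the marginals of a driftless geometric Brownian motion, so $\partial_ve^{-\psi}=\frac12s^2\partial_s^2e^{-\psi}$. Equivalently,

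$$\partial_v\psi=\tfrac12s^2\big(\psi''-(\psi')^2\big).$$

Let $g=1/y'$. At $s=\chi(t)$ we have $g(t)=s\psi'(s)$ and $g'(t)=1+s\psi''(s)/\psi'(s)$. Differentiating $\psi(e^y)=t$ with respect to $v$ gives

$$\partial_vy=-\frac{\partial_v\psi}{s\psi'}=\frac{g+1-g'}2,\qquad\text{and so}\qquad\partial_v\rho=\frac{g'-g''}2.$$

By (F2), $g$ is Bernstein, so $\partial_v\rho$ is completely monotone. Integrating in $v$ shows that $\rho_{v_2}-\rho_{v_1}$ is completely monotone for $v_1<v_2$. This difference vanishes at infinity, and it is nonzero because $\Delta_1^0=v/2$. Thus the measure $\nu$ in (6) increases by a nonzero positive measure on $(0,\infty)$, and every gap strictly increases. □

## Appendix C: Proofs for the Failure of the Bound

### Gap Near the Posterior

*Proof.* (Of Proposition 5) Let $D=w/\mathbb E[w]-1$, and let $\bar D_k$ be the mean of $k$ independent copies. For every finite $r$, we have $D=\epsilon(V-\mathbb EV)+O(\epsilon^2)$ in $L^r$. Also $(1+\bar D_k)^{-1}$ stays bounded in $L^2$ as $\epsilon\to0$, by convexity of the reciprocal.

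For $a>-1$, the remainder of the degree-$n$ Taylor polynomial of $\log(1+a)$ is at most $|a|^{n+1}\max(1,(1+a)^{-1})$ in absolute value. By Cauchy–Schwarz,

$$\Delta_k^0=-\mathbb E\log(1+\bar D_k)=\sum_{i=2}^{m+2}\frac{(-1)^i}i\,\mathbb E[\bar D_k^i]+O(|\epsilon|^{m+3}).$$

By the moment–cumulant formula, $\mathbb E[\bar D_k^i]$ is a polynomial in $1/k$ of degree at most $i-1$. It has no constant term, and its coefficient of $k^{-(i-1)}$ is $\kappa_i(D)$. Expanding (15) at $u=0$ gives

$$\sum_{j=0}^m\frac{c(K,m,j)}{(K-j)^r}=\begin{cases}0,&1\le r\le m,\\(-1)^m\big/\prod_{j=0}^m(K-j),&r=m+1.\end{cases}$$

So only the top coefficient of the term $i=m+2$ survives in $\Delta_K^m$. Since $\kappa_{m+2}(D)=\epsilon^{m+2}\kappa_{m+2}(V)+O(|\epsilon|^{m+3})$, this proves (13). □

*Proof.* (Of Corollary 2) (a) Here $w\propto e^{\epsilon V}$ with $V=-\xi^2/2$. Its cumulants are $\kappa_n(V)=(-1)^n(n-1)!/2$, so (13) is negative for odd $m$ and small $\epsilon>0$.

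(b) Let $V_\beta=\xi+\beta(\xi-a)_+$, which is convex in $\xi$ for $\beta\ge0$. Gaussian tilting gives

$$\partial_\beta\log\mathbb E e^{\lambda V_\beta}\big|_{\beta=0}=\lambda\,\mathbb E(\xi+\lambda-a)_+.$$

Differentiating $m+2$ times at $\lambda=0$ yields

$$\partial_\beta\kappa_{m+2}(V_\beta)\big|_{\beta=0}=(m+2)\,\mathrm{He}_{m-1}(a)\,\frac{e^{-a^2/2}}{\sqrt{2\pi}},$$

where $\mathrm{He}_{m-1}$ is the probabilists' Hermite polynomial. For $m\ge2$, choose $a$ at which it is negative. Since $\kappa_{m+2}(V_0)=0$, we get $\kappa_{m+2}(V_\beta)<0$ for small $\beta>0$. Now take $\varphi(\xi)=\epsilon V_\beta$ with $\epsilon>0$ small, and apply (13). □

### Unboundedness

*Proof.* (Of Proposition 6) Write $z_i=a_i+\sigma_i\xi_i$. The growth assumption gives

$$\log w=-\tfrac12H_{11}\sigma_1^2\xi_1^2+Y,\qquad\mathbb E|Y|=o(\sigma_1^2).$$

The logarithm of the mean of $k$ weights is within $\log k$ of the largest log-weight. Hence

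$$\mathcal L_k=-H_{11}\sigma_1^2M_k+o(\sigma_1^2),\qquad M_k=\tfrac12\mathbb E\min_{i\le k}Z_i^2,\tag{23}$$

where the $Z_i$ are independent standard normal variables.

Define $b(t)$ by $\Pr(|Z_1|>b(t))=e^{-t}$. Then $\min_{i\le k}|Z_i|$ has the law of $b(T/k)$, and $b'=R(b)$, where

$$R(a)=\int_0^\infty e^{-ar-r^2/2}dr$$

is the Mills ratio. It is completely monotone and satisfies $aR(a)=1+R'(a)$.

By induction, $(-1)^{n-1}b^{(n)}=R_n(b)$, where $R_1=R$ and $R_{n+1}=-R_n'R$. Every $R_n$ is completely monotone by (F1), so $b$ is Bernstein. By (F1) again, $-R'(b(t))$ is completely monotone. It decreases from $1$ to $0$, so it is the Laplace transform of a probability measure $\nu$ on $(0,\infty)$. Therefore

$$M_k=\int_0^\infty e^{-kt}\,b(t)R(b(t))\,dt=\frac1k-\int\frac{\nu(du)}{k+u}.$$

For $m\ge1$, the combination (2) removes the term $1/k$. By (15) and (23), we obtain (14) with

$$C_{K,m}=\int\frac{u^m}{\prod_{j=0}^m(K-j+u)}\,\nu(du)>0.\qquad\square$$
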